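# Near-Optimally Scheduling Power Shutoffs with Submodular Costs: A Quasi-Polynomial Scheme for Convex Multistage Programs with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility that calls public safety power shutoffs (PSPS) decides each day which sections of its grid to de-energize, and pays for every switching operation. Dynamic programming for this problem is exponential in the number of sections $n$, and scenario trees are exponential in the number of days $T$. We avoid both costs when the daily cost is nonnegative and submodular. For any exogenous finite-valued weather process that can be simulated from a given history, we construct a policy whose expected cost is within a factor $1+\varepsilon$ of the optimal policy's. It uses $\exp(O(\varepsilon^{-3}\log^4(nT)))$ simulator draws and one-day convex programs. The same holds for all nonnegative convex daily costs with weighted $\ell_1$ switching costs.

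Both results follow from a theorem on convex multistage programs whose costs are Lipschitz in the previous state. Up to a small additive term, the error is $\varepsilon$ times the expected path length of the optimal policy. The number of calls is quasi-polynomial in $T$ and independent of the dimension. For convex costs, exponential dependence on $1/\varepsilon$ is necessary. We also obtain guarantees with additive errors for a penalized seasonal budget and for critical peak pricing. The bounds are theoretical and too large for direct use.

## 1 Introduction

De-energizing a line prevents it from starting a wildfire, but it interrupts service and the line must be inspected before it is restored. Lesage-Landry et al. (2022) formulated this trade-off as a dynamic program for one area and a small weather Markov chain, and derived threshold policies. They listed richer weather models and finer spatial resolution as future work. Either change defeats the dynamic program. A grid with $n$ sections has up to $2^n$ configurations, and a realistic weather model can be simulated but not enumerated.

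We ask whether a near-optimal schedule can still be computed. Since shutoffs are rare, a fixed error per day is not an adequate guarantee: it can exceed the optimal cost of the whole season. The error should be proportional to the switching that the optimal policy actually does. We obtain such guarantees in three settings.

1. **A network with a seasonal budget.** Daily costs are submodular and shutoffs beyond the budget are penalized. The error is a small fraction of the optimal cost and of the value of the budget, plus a term independent of $T$ (Section 2.1).
2. **A network with a price per shutoff.** For submodular daily costs, we obtain a factor $1+\varepsilon$ in quasi-polynomially many calls, with no bound on the size of the costs (Section 2.2).
3. **General convex programs.** For costs that are Lipschitz in the previous state, the error is controlled by the path length of the optimal policy (Section 2.3). Theorems 1 and 2 there are our main results.

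**Related work.** Rhodes et al. (2021) optimize shutoffs on a network with known risks. Zhao et al. (2026) and Raut et al. (2026) treat stochastic network models by approximate dynamic programming and reinforcement learning. Their models include power flows and decision-dependent failures, which ours does not.

For general multistage programs, the bounds for sample average approximation (Shapiro and Nemirovski 2005) and dynamic stochastic approximation (Lan and Zhou 2021) are exponential in $T$. The $(1+\varepsilon)$-schemes of Swamy and Shmoys (2012) need a fixed number of stages. Stochastic dual dynamic programming has iteration bounds polynomial in $T$, but these assume independent stages and are exponential in the dimension (Leclère 2026).

The closest work computes decisions on the fly by nested simulation, as we do. Chen and Goldberg (2018) gave an approximation scheme for optimal stopping. Cetin et al. (2025), for packing, and Zhang and Jaillet (2025), for convex programs, attain total error $O(\varepsilon T)$ with $\exp(\mathrm{poly}(1/\varepsilon))$ work per stage. At that accuracy their methods are faster than ours. When the optimal cost is that of a few switches, however, they require $\varepsilon=O(1/T)$, and their bounds are again exponential in $T$.

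With adversarial costs, our switching problem is convex function chasing. Competitive ratios of order $n$ are known there (Argue et al. 2020, Sellke 2020), and no algorithm does better than order $\sqrt n$ (Bubeck et al. 2020). We know of no earlier $(1+\varepsilon)$-approximation of the stochastic problem, for general convex or submodular costs, that is subexponential in both $n$ and $T$.

Our proof borrows several ideas. The days are arranged in the tree of Fenwick (1994), on which we run nested stochastic approximation in the spirit of Lan and Zhou, with the update of Xiao (2010). Iterating a crude tree approximation to reach high accuracy follows Sherman's (2013) approach to maximum flow. The coupling of weights with squared prices is modeled on area convexity (Sherman 2017, Jambulapati and Tian 2023). The weights use signed exponentiated gradients (Kivinen and Warmuth 1997), optimistic updates (Rakhlin and Sridharan 2013), and regret proportional to the comparator (McMahan and Orabona 2014). The new step is a nonanticipative reformulation in which these tools need only polylogarithmically many levels of nested simulation.

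Section 2 states the results and Section 3 proves them. Section 4 treats critical peak pricing. Section 5 gives the lower bound, and Section 6 concludes.

## 2 PSPS Scenarios

Days are indexed by $t=1,\dots,T$, with $T\ge2$. The weather $X_1,\dots,X_T$ takes values in a finite set of arbitrary size. It is unaffected by the decisions and need not be Markov or stationary. A *policy* makes the decision of day $t$ from $X_1,\dots,X_t$ and independent random numbers. Every cost function with subscript $t$ may depend on $X_1,\dots,X_t$.

We measure work in *calls*, of two kinds.

- A simulator call draws $X_t$ given a history $X_1,\dots,X_{t-1}$.
- An optimization call fixes one day and one history, and solves a convex program in $O(n)$ variables. Its objective is that day's cost, or its convex extension, plus an explicit piecewise quadratic term. Box constraints are allowed.

Calls and arithmetic are exact. Our policies use $\mathrm{poly}(n,T,1/\varepsilon)$ further operations per call, times a power of $\log(1/\eta)$ in Theorem 1.

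The grid has sections $v=1,\dots,n$. The decision $u_t\in\{0,1\}^n$ marks those that will be off the next day, and $u_0=u_{T+1}=0$. Its conditional expected cost is $F_t(u_t)\in[0,\infty]$. We assume that $F_t$ is finite somewhere and *submodular*:
$$F_t(u\vee u')+F_t(u\wedge u')\le F_t(u)+F_t(u').$$
This holds for every sum of terms of the following kinds:

- separate wildfire and outage costs for each section;
- the radial constraint that a section is off whenever its upstream neighbor is off;
- a cost incurred when any section in a given set is off, such as a lost load or the opening of a community resource center;
- a damage cost times the probability that at least one energized section ignites, under any joint law of ignitions.

Loads with redundant feeds and power flow limits are not covered in general.

De-energizing and re-energizing section $v$ cost $s_{1,v}>0$ and $s_{2,v}>0$. Put
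$$s_v=\frac{s_{1,v}+s_{2,v}}2,\qquad \|a\|=\sum_v s_v|a_v|,\qquad S=\sum_v s_v .$$
Each section is restored as often as it is shut off, so the operating cost is
$$c(u)=\sum_{t=1}^T F_t(u_t)+\sum_{t=1}^{T+1}\|u_t-u_{t-1}\|.$$
Section $v$ serves a share $w_v>0$ of the customers, with $\sum_vw_v=1$. The shutoff count is $U=\sum_t w^\top u_t$. For $n=1$, the following are the first two scenarios of Lesage-Landry et al., with switching costs constant in time.

### 2.1 Scenario 1: Penalty Above a Budget

Given a budget $N\ge0$ and a penalty $\gamma>0$, the cost is $c_{\rm p}=c(u)+\gamma(U-N)^+$. Let $\mathrm{OPT}_{\rm p}$ be its least expectation over policies, and let $\sigma=\max_v s_v/w_v$.

**Proposition 1.** *For $0<\varepsilon\le1/2$, a policy that makes $\exp(O(\varepsilon^{-1}\log^4(T/\varepsilon)))$ calls achieves*
$$\mathbb E\,c_{\rm p}\le(1+4\varepsilon)\,\mathrm{OPT}_{\rm p}+4\varepsilon\gamma N+(\sigma+\gamma)/\varepsilon^2 .$$

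### 2.2 Scenario 2: Price per Shutoff

Here the operator pays or recovers $\lambda(U-N)$, where $\lambda\ge0$. Dropping the constant gives the cost $c_{\rm a}=c(u)+\lambda U$, with least expectation $\mathrm{OPT}_{\rm a}$.

**Proposition 2.** *For $0<\varepsilon\le1/2$, a policy that makes $\exp(O(\varepsilon^{-3}\log^4(nT)))$ calls achieves $\mathbb E\,c_{\rm a}\le(1+\varepsilon)\,\mathrm{OPT}_{\rm a}$.*

### 2.3 General Convex Programs

Fix any weights $s_v>0$ and an initial state $z_0\in[0,1]^n$. A policy chooses $z_t\in[0,1]^n$ and pays
$$C(z)=\sum_{t=1}^T\varphi_t(z_{t-1},z_t).$$
Each $\varphi_t:[0,1]^{2n}\to(-\infty,\infty]$ is proper, closed and jointly convex. It is Lipschitz in the previous state:
$$\varphi_t(z'',z)\le\varphi_t(z',z)+\|z''-z'\|.\tag{1}$$
The *expected path length* of a policy $y$, with $y_0=z_0$, is $\Lambda(y)=\mathbb E\sum_t\|y_t-y_{t-1}\|$.

**Theorem 1.** *Let $0<\eta\le\varepsilon\le1/2$. The policy $\bar z$ of Section 3.2 makes*
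$$\exp\big(O(\varepsilon^{-1}\log^2T\,\log^2(T/\eta))\big)$$
*calls, with an absolute implied constant. For every policy $y$,*
$$\mathbb E\,C(\bar z)\le\mathbb E\,C(y)+\varepsilon\Lambda(y)+\eta S .$$

When movement is itself charged, the additive term and the bounded domain can both be removed.

**Theorem 2.** *Let $f_t:\mathbb R^n\to[0,\infty]$ be proper, closed and convex, let $z_0\in\mathbb R^n$, and let*
$$C(z)=\sum_{t=1}^T\big(f_t(z_t)+\|z_t-z_{t-1}\|\big).$$
*For $0<\varepsilon\le1/2$, a policy $z$ that makes $\exp(O(\varepsilon^{-3}\log^4(nT)))$ calls satisfies $\mathbb E\,C(z)\le(1+\varepsilon)\,\mathbb E\,C(y)$ for every policy $y$.*

## 3 Analysis of Policies

Operations on vectors are coordinatewise. Define $\langle a,b\rangle=2\sum_vs_va_vb_v$, so that $\langle\operatorname{sign}a,a\rangle=2\|a\|$. For pairs of vectors, we add the inner products of the two halves. Let $H=\lfloor\log_2T\rfloor+2$.

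By conditioning on its random numbers, we may assume that the comparison policy $y$ is a function of the weather. We may also assume that its cost is finite.

### 3.1 Problem Reformulation

Let $\ell(t)$ be the largest power of two dividing $t$, and call $\pi(t)=t-\ell(t)$ the *parent* of $t$. This defines a tree rooted at day $0$. The children of $t\ge1$ are the days $t+2^i\le T$ with $2^i<\ell(t)$. There are at most $H-2$ of them, and each has a smaller value of $\ell$. The subtree of $t$ consists of the days in $[t,t+\ell(t))$.

On day $t$ we choose a pair $b_t=(z'_t,z_t)\in[0,1]^{2n}$, where $z_t'$ stands in for $z_{t-1}$. We also choose a *planned move* $\Delta_t\in\mathbb R^n$. Day $t$ has two *links* $\alpha$, each with a span $I_\alpha$ and a displacement $d_\alpha$:
$$\begin{aligned}
I_{t,0}&=\{t\},& d_{t,0}(b)&=z_t-z_t',\\
I_{t,1}&=\{\pi(t)+1,\dots,t\},& d_{t,1}(b)&=z_t-z_{\pi(t)}.
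\end{aligned}$$
The spans $I_{t,1}$ of a given length are disjoint, so every day lies in the spans of at most $H$ links. The *residual* of a link is
$$e_\alpha=d_\alpha(b)-\sum_{r\in I_\alpha}\Delta_r .$$

**Lemma 1.** *For all $b$ and $\Delta$,*
$$C(z)\le\sum_t\varphi_t(b_t)+2\sum_\alpha\|e_\alpha\|.\tag{2}$$

*Proof.* Let $\omega_t=z_t-z_0-\sum_{r\le t}\Delta_r$. Then $e_{t,1}=\omega_t-\omega_{\pi(t)}$. Hence $\omega_t$ is the sum of $e_{r,1}$ over the days $r\ge1$ whose subtree contains $t$. Subtrees are intervals, so each $e_{r,1}$ enters this sum once and leaves it at most once as $t$ increases. Therefore
$$\sum_t\|\omega_t-\omega_{t-1}\|\le2\sum_t\|e_{t,1}\|.$$
Since $z_t'-z_{t-1}=\omega_t-\omega_{t-1}-e_{t,0}$, the claim follows from (1). ∎

The choice $b_t^*=(y_{t-1},y_t)$, $\Delta_t^*=y_t-y_{t-1}$ has zero residuals, so nothing is lost by minimizing the right side of (2). For a fixed plan, it couples each day only to its parent and children. It then behaves like a program with $O(\log T)$ stages. Our policy solves this program $K$ times and improves the plan between solutions.

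### 3.2 The Policy

Set
$$\delta=\frac\varepsilon4,\qquad\kappa=\frac{\eta}{2T},\qquad\beta=\frac1{60H},\qquad m=\Big\lceil\frac{2H}\delta\Big\rceil,$$
$$K=\Big\lceil\frac{244H\ln(1/\kappa)}{\varepsilon}\Big\rceil,\qquad J=\Big\lceil\Big(\frac{8HT}\eta\Big)^2\Big\rceil,\qquad\nu=\frac1{H\sqrt J}.$$

Level $k=1,\dots,K$ produces, on day $t$, a decision $b_t^k=(z_t'^k,z_t^k)$ and *prices* $q_{t,0}^k,q^k_{t,1}\in[-1,1]^n$. It also produces estimates $\hat P_t^k,\hat Q_t^k$ of
$$P_t^k=\sum_{\alpha:\,t\in I_\alpha}q_\alpha^k,\qquad Q_t^k=\frac12\sum_{\alpha:\,t\in I_\alpha}(q_\alpha^k)^2 .$$
Estimates are needed because these sums include links of later days. The *record* $\mathcal R_t^k$ consists of the weather and of all decisions, prices and estimates of levels up to $k$, through day $t$. All level-$0$ quantities are zero, and $z_0^k=z_0$.

From $\mathcal R_t^{k-1}$ we compute, for $r\le t$ and for the links of day $t$,
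$$\hat Y_r^{k,\pm}=\pm\Big(\sum_{i<k}\hat P_r^i+\hat P_r^{k-1}\Big)-\hat Q_r^{k-1}-k\delta,\qquad x_r^{k,\pm}=\kappa\exp(\beta\hat Y_r^{k,\pm}),\tag{3}$$
$$\Delta_r^k=x_r^{k,+}-x_r^{k,-},\qquad M_\alpha^k=\sum_{r\in I_\alpha}(x_r^{k,+}+x_r^{k,-}).$$
The price of link $\alpha$ at displacement $d$ is
$$\operatorname{price}_\alpha^k(d)=\operatorname{clip}\left(\frac{M_\alpha^{k-1}q_\alpha^{k-1}+d-\sum_{r\in I_\alpha}\Delta_r^k}{M_\alpha^k}\right),\tag{4}$$
where clip projects onto $[-1,1]$. This is a smoothed sign of the residual. A link carries an unpaid residual $M_\alpha^kq_\alpha^k$ over to the next level.

The following two procedures use fresh random numbers at every invocation.

**Decide**$(k,t,\mathcal R_t^{k-1},a)$, where $a$ is the parent's state. For $j=1,\dots,J$:

1. Let $b^{(j)}=(z'^{(j)},z^{(j)})$ minimize
$$\Phi_j(b)=j\varphi_t(b)+\Big\langle\sum_{i<j}g^{(i)},b\Big\rangle+\frac{\langle b,b\rangle}{2\nu}.$$
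2. Let $q_0^{(j)}=\operatorname{price}^k_{t,0}(z^{(j)}-z'^{(j)})$ and $q_1^{(j)}=\operatorname{price}^k_{t,1}(z^{(j)}-a)$.
3. Extend a copy $\tilde{\mathcal R}$ of $\mathcal R_t^{k-1}$ to day $T$, using simulated weather and Advance$(k-1,\cdot)$. For each child $r$ of $t$, run Decide$(k,r,\tilde{\mathcal R}_r,z^{(j)})$. Let $\tilde q_r^{(j)}$ be the price it returns for link $(r,1)$.
4. Let $g^{(j)}=\big(-q_0^{(j)},\;q_0^{(j)}+q_1^{(j)}-\sum_r\tilde q_r^{(j)}\big)$.

Return $(b^{(j)},q_0^{(j)},q_1^{(j)})$ for a uniformly random $j$.

**Advance**$(k,t)$ extends $\mathcal R_{t-1}^k$ to $\mathcal R_t^k$ once $X_t$ is known. For $k=0$ it appends $X_t$. For $k\ge1$:

1. Run Advance$(k-1,t)$.
2. Let $(b_t^k,q_{t,0}^k,q_{t,1}^k)$ be the output of Decide$(k,t,\mathcal R_t^{k-1},z^k_{\pi(t)})$.
3. Make $m$ copies of the data obtained so far. Continue each independently to day $T$ with simulated weather, performing only steps 1 and 2. Let $\hat P_t^k,\hat Q_t^k$ be the averages of $P_t^k,Q_t^k$ over the copies.

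On day $t$, the policy runs Advance$(K,t)$ and plays
$$\bar z_t=\frac1K\sum_{k=1}^Kz_t^k .$$

Let $\mathcal F_t$ be generated by the real weather and all random numbers used through day $t$. The weather is exogenous, and the prices of level $k$ depend neither on the estimates of level $k$ nor on higher levels. A simulated continuation therefore has the same conditional law as the real one. We use this in two forms.

**(F1)** For a child $r$ of $t$, there is a function $h$ with $\mathbb E[q_{r,1}^k\mid\mathcal F_t]=h(\mathcal R_t^{k-1},z_t^k)$. Given everything generated before step 3 of iteration $j$ of Decide, the mean of $\tilde q_r^{(j)}$ is $h(\mathcal R_t^{k-1},z^{(j)})$.

**(F2)** Given everything generated before step 3 of Advance$(k,t)$, the $m$ simulated values of $(P_t^k,Q_t^k)$ are independent. Their common law is that of the real $(P_t^k,Q_t^k)$ given $\mathcal F_t$.

### 3.3 Decisions and Prices

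We first show that the decisions of each level are nearly optimal at that level's prices. The errors add over days and are not amplified by the nesting.

**Lemma 2.** *For every level $k$,*
$$\mathbb E\Big[\sum_t\varphi_t(b_t^k)+\sum_\alpha\langle q_\alpha^k,\,d_\alpha(b^k)-d_\alpha(b^*)\rangle\Big]\le\mathbb E\,C(y)+\frac{\eta S}2 .$$

*Proof.* Consider the real invocation of Decide at level $k$ on day $t$. Let $V_j=\min_b\{\Phi_j(b)+\langle g^{(j)},b\rangle\}$ and $V_0=0$. Strong convexity gives
$$\Phi_j(b)\ge\Phi_j(b^{(j)})+\frac{\langle b-b^{(j)},b-b^{(j)}\rangle}{2\nu}.$$
Also $\Phi_j(b^{(j)})\ge\varphi_t(b^{(j)})+V_{j-1}$. Hence
$$V_j-V_{j-1}\ge\varphi_t(b^{(j)})+\langle g^{(j)},b^{(j)}\rangle-\frac\nu2\langle g^{(j)},g^{(j)}\rangle .$$
The entries of $g^{(j)}$ are at most $H$ in absolute value, so $\langle g^{(j)},g^{(j)}\rangle\le4SH^2$. Similarly $\langle b_t^*,b_t^*\rangle\le4S$. Summing over $j$ and bounding $V_J$ by its objective at $b_t^*$ gives
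$$\frac1J\sum_j\Big[\varphi_t(b^{(j)})-\varphi_t(b_t^*)+\langle g^{(j)},b^{(j)}-b_t^*\rangle\Big]\le\frac{2S}{\nu J}+2\nu SH^2=\frac{4HS}{\sqrt J}\le\frac{\eta S}{2T}.$$

The vector $b_t^*$ is determined before the invocation, and the returned index is uniform. By (F1), the left side has the same expectation as
$$\varphi_t(b_t^k)-\varphi_t(b_t^*)+\langle g_t,b_t^k-b_t^*\rangle,\qquad g_t=\Big(-q_{t,0}^k,\ q_{t,0}^k+q_{t,1}^k-\sum_{r:\,\pi(r)=t}q_{r,1}^k\Big).$$
Sum over $t$. Since $z_0^k=y_0$, collecting terms by link gives
$$\sum_t\langle g_t,b_t^k-b_t^*\rangle=\sum_\alpha\langle q_\alpha^k,d_\alpha(b^k)-d_\alpha(b^*)\rangle.\qquad∎$$

Let $e_\alpha^k$ be the residual of $(b^k,\Delta^k)$. For the analysis only, define
$$q_\alpha^{K+1}=\operatorname{sign}\sum_{k=1}^Ke_\alpha^k,\qquad D_r^k=\sum_{\alpha:\,r\in I_\alpha}(q_\alpha^{k+1}-q_\alpha^k)^2\quad(0\le k\le K).$$
Define $Q_r^{K+1}$ from $q^{K+1}$ as before, and put $\hat Q_r^{K+1}=\mathbb E[Q_r^{K+1}\mid\mathcal F_r]$. Sums over $k$ run from $1$ to $K$.

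**Lemma 3.** *On every sample path,*
$$2\sum_\alpha\Big\|\sum_ke_\alpha^k\Big\|\le\sum_{k,\alpha}\langle q_\alpha^k,e_\alpha^k\rangle-\sum_{k,r}\Big\langle x_r^{k,+}+x_r^{k,-},\ Q_r^k-Q_r^{k+1}+\tfrac12D_r^k\Big\rangle .$$

*Proof.* Fix a link and a coordinate. By (4), the overflow $o^k=e^k+M^{k-1}q^{k-1}-M^kq^k$ is either zero or satisfies $q^k=\operatorname{sign}o^k$. In both cases $(q^k-q^{K+1})o^k\ge0$. Summation by parts, with $q^0=0$, gives
$$\sum_kq^ke^k-\Big|\sum_ke^k\Big|\ge\sum_k(q^k-q^{K+1})(M^kq^k-M^{k-1}q^{k-1})=\sum_kM^kq^k(q^k-q^{k+1}).$$
Now use $2q^k(q^k-q^{k+1})=(q^k)^2-(q^{k+1})^2+(q^{k+1}-q^k)^2$ and the definition of $M^k$. Summing over links and coordinates with weights $2s_v$ proves the claim. ∎

### 3.4 Planned Moves

The next lemma bounds the loss from the plan on each day by the move that $y$ makes on that day. This is the source of the path length in Theorem 1.

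**Lemma 4.** *Fix a day $r$ and a coordinate $v$, and omit them from the notation. Let*
$$\Gamma=\mathbb E\sum_k\Big[P^k\Delta^*-\sum_\pm x^{k,\pm}\big(\pm P^k+Q^k-Q^{k+1}+\tfrac12D^k\big)\Big].$$
*Then $\Gamma\le\big(61H\ln(1/\kappa)+K\delta\big)\,\mathbb E|\Delta^*|+122H\kappa$.*

*Proof.* The quantities $P^k,\hat P^k$ lie in $[-H,H]$, and $Q^k,\hat Q^k$ lie in $[0,H/2]$. By (3), consecutive values of $\hat Y^{k,\pm}$ differ by at most $3H+H/2+\delta\le4H$. Therefore
$$x^{1,\pm}\le\kappa,\qquad\tfrac12\le x^{k,\pm}/x^{k-1,\pm}\le2\quad(k\ge2).\tag{5}$$

Let $Z$ be $\Delta^*$, or $x^{i,\pm}$ with $i\le k$. It is determined before the level-$k$ estimates of day $r$ are drawn, so (F2) gives
$$\mathbb E[Z\hat P^k]=\mathbb E[ZP^k],\qquad\mathbb E\Big[|Z|\big(\hat P^k-\mathbb E[P^k\mid\mathcal F_r]\big)^2\Big]\le\frac{H^2}m\,\mathbb E|Z|.\tag{6}$$
The same holds for $Q^k$, including $k=K+1$.

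*Step 1: a potential.* Fix a sign and omit it from superscripts. For $0\le k\le K$, put
$$Y^k=\pm\sum_{i\le k}\hat P^i-\hat Q^{k+1}-k\delta,\qquad\Psi(Y)=\frac\kappa\beta e^{\beta Y}.$$
Then $x^k=\Psi'(\hat Y^k)$. The prediction error is
$$\xi^k=Y^k-\hat Y^k=\pm(\hat P^k-\hat P^{k-1})-(\hat Q^{k+1}-\hat Q^{k-1}),$$
and $|\beta\xi^k|\le1$. Expand $\Psi$ at $\hat Y^k$. Bound $\Psi(Y^k)$ above using $e^a\le1+a+a^2$ for $|a|\le1$, and bound $\Psi(Y^{k-1})$ below by convexity. This yields
$$\Psi(Y^k)-\Psi(Y^{k-1})\le x^k(\pm\hat P^k+\hat Q^k-\hat Q^{k+1}-\delta)+\beta x^k(\xi^k)^2.\tag{7}$$

*Step 2: the quadratic term.* Write $\xi^k$ as the sum of four sampling errors and
$$\bar\xi^k=\mathbb E\big[\pm(P^k-P^{k-1})-(Q^{k+1}-Q^{k-1})\,\big|\,\mathcal F_r\big].$$
By Cauchy–Schwarz, $|P^k-P^{k-1}|$ and $|Q^k-Q^{k-1}|$ are at most $\sqrt{HD^{k-1}}$, and $|Q^{k+1}-Q^k|\le\sqrt{HD^k}$. Hence
$$(\bar\xi^k)^2\le5H\,\mathbb E[D^{k-1}+D^k\mid\mathcal F_r].$$

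By (6), the squared sampling errors of levels $k$ and $k+1$, weighted by $x^k$, each have mean at most $(H^2/m)\mathbb Ex^k$. The two errors of level $k-1$ vanish if $k=1$. Otherwise we use $x^k\le2x^{k-1}$, then (6), then $x^{k-1}\le2x^k$. This bounds each by $4(H^2/m)\mathbb Ex^k$.

Now $(\xi^k)^2$ is at most $2(\bar\xi^k)^2$ plus eight times the sum of the four squared errors. Thus
$$\mathbb E[x^k(\xi^k)^2]\le10H\,\mathbb E[x^k(D^{k-1}+D^k)]+\frac{80H^2}m\,\mathbb Ex^k .$$
By (5) and $D^0\le H$, we have $\sum_kx^kD^{k-1}\le\kappa H+2\sum_kx^kD^k$. The choices of $\beta$ and $m$ give
$$\beta\sum_k\mathbb E[x^k(\xi^k)^2]\le\sum_k\mathbb E\big[x^k(\tfrac12D^k+\delta)\big]+\frac{H\kappa}6.\tag{8}$$

Sum (7), take expectations, and apply (6) and (8). Since $Y^0\le0$, we have $\Psi(Y^0)\le60H\kappa$. For each sign, we obtain
$$\mathbb E\sum_kx^{k,\pm}\big(\pm P^k+Q^k-Q^{k+1}+\tfrac12D^k\big)\ge\mathbb E\,\Psi(Y^{K,\pm})-61H\kappa.\tag{9}$$

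*Step 3: the comparison move.* For $0\le a\le1$, maximizing over $Y$ shows that $aY-\Psi(Y)\le(a/\beta)\ln(1/\kappa)$. Apply this with $a=|\Delta^*|$ and with the $Y^{K,\pm}$ whose sign matches that of $\Delta^*$. Since $\Psi\ge0$,
$$\Delta^*\sum_k\hat P^k\le\sum_\pm\Psi(Y^{K,\pm})+|\Delta^*|\Big(60H\ln\frac1\kappa+\frac H2+K\delta\Big).$$
Take expectations using (6), and subtract (9) for both signs. The lemma follows because $\ln(1/\kappa)\ge1$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to the averages of $b^k$ and $\Delta^k$. By convexity,
$$K\,C(\bar z)\le\sum_{k,t}\varphi_t(b_t^k)+2\sum_\alpha\Big\|\sum_ke_\alpha^k\Big\|.$$
Bound the last term by Lemma 3. Since $(b^*,\Delta^*)$ has zero residuals,
$$\sum_\alpha\langle q_\alpha^k,e_\alpha^k\rangle=\sum_\alpha\langle q_\alpha^k,d_\alpha(b^k)-d_\alpha(b^*)\rangle+\sum_r\langle P_r^k,\Delta_r^*-\Delta_r^k\rangle .$$
Lemmas 2 and 4 now give
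$$\begin{aligned}
\mathbb E\,C(\bar z)-\mathbb E\,C(y)&\le\frac{\eta S}2+\frac2K\sum_{r,v}s_v\Gamma_{r,v}\\
&\le\frac{\eta S}2+\Big(\frac{122H\ln(1/\kappa)}K+2\delta\Big)\Lambda(y)+\frac{244H\kappa TS}K\\
&\le\varepsilon\Lambda(y)+\eta S .
\end{aligned}$$

It remains to count calls. Let $W_k$ be the largest number made by Advance$(k,t)$, counting the draw of $X_t$, so that $W_0=1$. Let $N_i$ be the largest number made by Decide at level $k$ when $\ell(t)\le2^i$, with $N_{-1}=0$. Then
$$N_i\le J(1+TW_{k-1}+HN_{i-1}),$$
so $N_{H-2}\le T(JH)^HW_{k-1}$. It follows that
$$W_k\le(1+mT)(W_{k-1}+N_{H-2})\le4mT^2(JH)^HW_{k-1}.$$
As $\eta\le\varepsilon$, the logarithm of this factor is $O(\log T\log(T/\eta))$. The policy makes at most $TW_K$ calls, and $K=O(\varepsilon^{-1}\log T\log(T/\eta))$. ∎

### 3.5 Removing the Additive Error

We divide the season into phases according to the scale of the costs seen so far, and run Theorem 1 at each scale. A standard random shift of the scales makes the phase boundaries cheap.

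**Proof of Theorem 2.** Translate so that $z_0=0$, and put $\varepsilon'=\varepsilon/4$. Let $a_t$ minimize $f_t(a)+\|a\|$, and let
$$R_t=\max_{r\le t}\{f_r(a_r)+\|a_r\|\}.$$
Write $C=C(y)$. Since $\|y_r\|$ is at most the total movement of $y$, we have $R_T\le C$ on every path.

Let $L=(2\ln(2T)+3)/\varepsilon'$. Draw $\theta$ uniformly from $[0,1)$, and for $i\in\mathbb Z$ set
$$\rho_i=e^{L(i+\theta)},\qquad B_i=2T\rho_i .$$
*Phase $i$* is the interval of days with $\rho_{i-1}<R_t\le\rho_i$. While $R_t=0$, we play $0$ at no cost.

When phase $i$ begins, form a subproblem on days $1,\dots,T$, with the weather conditioned on the observed history. Its states lie in the box $\{z:s_v|z_v|\le B_i\text{ for all }v\}$, and movement is charged as before. On days of phase $i$ the daily cost is $f_t$, which is finite at the point $a_t$ of the box. On all other days the state must be $0$.

Rescale the box to the unit cube. The new weights sum to $2nB_i$. Run Theorem 1 with accuracy $\varepsilon'$ and $\eta=\varepsilon'e^{-L}/(8nT)$, and follow its output during the phase. Since path length is at most cost, this is within a factor $1+\varepsilon'$ of any policy for the subproblem, up to the additive error
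$$2nB_i\eta=\varepsilon'\rho_{i-1}/2 .$$
Phase $i$ occurs only if $\rho_{i-1}<C$, so these errors sum to at most $\varepsilon'C$. By the triangle inequality, the true cost is at most the sum of the subproblem costs.

In subproblem $i$, consider the following comparison policy $y^i$. During the phase, it plays $y_t$ as long as the cost of $y$ on days $1,\dots,t$ is at most $B_i$, and plays $a_t$ afterwards. It stays in the box.

- If $C\le B_i$, it pays at most $C$, plus a return to $0$ that costs at most $C$. The return happens only if $\rho_i<R_T\le C$.
- If $C>B_i$, it pays at most $B_i$ while following $y$, at most $B_i$ to return to $0$, and at most $2\rho_i$ for each later day of the phase. The total is at most $3B_i$.

The total cost of the policies $y^i$ is therefore at most
$$C\,\#\{i:\rho_{i-1}<C\le B_i\}+C\,\#\{i:\rho_i<C\le B_i\}+3\sum_{i:\,B_i<C}B_i .$$
The numbers $\ln\rho_i$ form a uniformly shifted lattice of spacing $L$, independent of $C$. Averaging over $\theta$ gives
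$$C\Big(1+\frac{\ln(2T)}L+\frac{\ln(2T)}L+\frac3L\Big)=(1+\varepsilon')C .$$
Our expected cost is thus at most $((1+\varepsilon')^2+\varepsilon')\,\mathbb EC\le(1+\varepsilon)\,\mathbb EC$.

There are at most $T$ phases, and finding the phase of a history takes at most $T$ calls. Since $\log(T/\eta)=O(\varepsilon^{-1}\log(nT))$, the bound on calls follows from Theorem 1. ∎

### 3.6 Policies for Scenarios 1 and 2

For $z\in[0,1]^n$, let $\mathbf 1\{z>\theta\}$ mark the coordinates that exceed $\theta$. The Lovász extension of $F_t$ is
$$\hat F_t(z)=\int_0^1F_t(\mathbf 1\{z>\theta\})\,d\theta,$$
with value $+\infty$ outside the cube. It agrees with $F_t$ on $\{0,1\}^n$, and it is closed and convex when $F_t$ is submodular (Lovász 1983, Fujishige 2005). Given evaluations of $F_t$ and explicit precedence constraints for its domain, the resulting one-day programs are solvable in polynomial time (Grötschel et al. 1988). We add a day $T+1$, on which $\hat F_{T+1}$ is $0$ at the origin and $+\infty$ elsewhere.

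**Proof of Proposition 2.** Apply Theorem 2 to $f_t(z)=\hat F_t(z)+\lambda w^\top z$, with an optimal binary policy as $y$. Draw one independent uniform $\theta$ for the whole season and play $u_t=\mathbf 1\{z_t>\theta\}$. Given $z$, the mean of $F_t(u_t)$ is $\hat F_t(z_t)$, the mean of $u_t$ is $z_t$, and the mean of $\|u_t-u_{t-1}\|$ is $\|z_t-z_{t-1}\|$. Rounding therefore preserves the expected cost. ∎

**Proof of Proposition 1.** Add a coordinate $\zeta\in[0,1]$ with weight $\gamma T$ and initial value $0$. Use the stage costs
$$\hat F_t(z)+\|z-z'\|+\gamma\,|T(\zeta-\zeta')-w^\top z|,$$
and add $\gamma(T\zeta-N)^+$ on day $T+1$. These costs satisfy (1).

An optimal binary policy, with $T\zeta_t$ equal to its running shutoff count, has expected cost $\mathrm{OPT}_{\rm p}$. Its path length is its switching cost plus $\gamma U$, which is at most $c_{\rm p}+\gamma N$.

Apply Theorem 1 with $\eta=\varepsilon/T$. Let $z$ be the output and put $\tilde U=\sum_tw^\top z_t$. By the triangle inequality, the terms involving $\zeta$ sum to at least $\gamma(\tilde U-N)^+$. Since $S\le\sigma$,
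$$\begin{aligned}
Z&:=\mathbb E\Big[\sum_t\big(\hat F_t(z_t)+\|z_t-z_{t-1}\|\big)+\gamma(\tilde U-N)^+\Big]\\
&\le(1+\varepsilon)\mathrm{OPT}_{\rm p}+\varepsilon\gamma N+\varepsilon(\sigma+\gamma).
\end{aligned}\tag{10}$$

Cut the season into blocks of $B=\lceil2\sigma/(\varepsilon\gamma)\rceil$ days, with a uniform offset. Round as before, but with an independent threshold in each block. Given $z$, this creates two extra costs.

First, changing the threshold on day $t$ costs at most $2\|z_t\|\le2\sigma w^\top z_t$ in expectation. This happens with probability $1/B$, so the total is at most $\varepsilon\gamma\tilde U$.

Second, given also the offset, the shutoff counts of the blocks are independent, lie in $[0,B]$, and have total mean $\tilde U$. Their total variance is at most $B\tilde U$. The expected penalty therefore increases by at most
$$\gamma\sqrt{B\tilde U}\le\varepsilon\gamma\tilde U+\frac{\gamma B}{4\varepsilon}.$$

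Since $\gamma\,\mathbb E\tilde U\le\gamma N+Z$, we obtain
$$\mathbb E\,c_{\rm p}\le(1+2\varepsilon)Z+2\varepsilon\gamma N+\frac\sigma{2\varepsilon^2}+\frac\gamma{4\varepsilon}.$$
Substituting (10) and using $\varepsilon\le1/2$ completes the proof. ∎

## 4 Critical Peak Pricing

Lesage-Landry et al. also schedule critical peak pricing events, and note that their method does not accommodate several customer groups. Theorem 1 does, when the groups are divisible.

Let $u_{t,v}\in[0,1]$ be the fraction of group $v$ called on day $t$. Calls rotate within each group, so a contractual limit of $N_v\ge1$ calls per customer becomes $\sum_tu_{t,v}\le N_v$. The conditional expected saving $G_t(u)$ is concave, as it is under quadratic generation costs. We assume that, for some constants $c_v>0$,
$$|G_t(u)-G_t(u')|\le\sum_vc_v|u_v-u_v'|.$$

**Proposition 3.** *For $0<\varepsilon\le1/2$, a policy that makes $\exp(O(\varepsilon^{-1}\log^4(T/\varepsilon)))$ calls respects every limit on every path. Its expected saving is within $2\varepsilon\sum_vc_vN_v$ of the optimum.*

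*Proof.* Apply Theorem 1 with $z_0=0$, $s_v=c_vN_v$, $\eta=\varepsilon$ and
$$\varphi_t(z',z)=\min_{u\in[0,1]^n}\Big\{-G_t(u)+\sum_vc_v\,|u_v-N_v(z_v-z_v')|\Big\}.$$
Let $y_{t,v}$ be the fraction of $N_v$ that an optimal policy has used by day $t$. Then $C(y)$ is at most minus its saving, and $\Lambda(y)\le S$. So $-\mathbb E\,C(\bar z)$ is at least the optimal saving minus $2\varepsilon S$.

Play the minimizer $u_t$ in $\varphi_t(\bar z_{t-1},\bar z_t)$, truncated when a limit is reached. The total amount removed from group $v$ is
$$\Big(\sum_tu_{t,v}-N_v\Big)^+\le\sum_t|u_{t,v}-N_v(\bar z_{t,v}-\bar z_{t-1,v})|.$$
The penalty terms of $\varphi_t$ thus cover the saving lost by truncation. The realized saving is at least $-C(\bar z)$. ∎

## 5 A Hard Example

We finally show that the dependence on $1/\varepsilon$ must be exponential. The example combines two standard tools: the sum-check protocol (Lund et al. 1992) and the query lower bound for summing polynomials (Juma et al. 2009, Aaronson and Wigderson 2009).

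**Proposition 4.** *Let $d\ge1$ be an integer and $\varepsilon=1/(4d)$. There is a family of instances with $T=d+1$ and $n=O(d^4)$ on which any algorithm with the guarantee of Theorem 2 needs $2^{1/(4\varepsilon)}$ calls in the worst case. The same holds for the guarantee of Theorem 1 with $\eta=1/(4n)$.*

On these instances Theorem 1 uses $\exp(O(\varepsilon^{-1}\log^4(1/\varepsilon)))$ calls. Its exponent is therefore optimal there up to logarithmic factors.

*Proof.* Take a prime $p\in[8d,16d]$. An instance is given by a polynomial $A:\mathbb F_p^d\to\mathbb F_p$ of degree at most two in each variable. The weather consists of independent uniform $r_1,\dots,r_d\in\mathbb F_p$, with $r_t$ revealed on day $t+1$.

The state has $d$ blocks, each indexed by the $p^3$ univariate polynomials $g$ of degree at most two. Let $s_v=1$ and $z_0=0$. The cost $f_t$ is zero at the points of $[0,1]^n$ that satisfy the following linear conditions, and is infinite elsewhere.

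- Blocks after $t$ vanish. Blocks $t-1$ and $t$, where they exist, are probability vectors.
- For $2\le t\le d$, the law of $g(r_{t-1})$ under block $t-1$ equals the law of $g(0)+g(1)$ under block $t$.
- For $t=d+1$, block $d$ is supported on polynomials with $g(r_d)=A(r_1,\dots,r_d)$.

Define
$$g_t(x)=\sum_{b\in\{0,1\}^{d-t}}A(r_1,\dots,r_{t-1},x,b).$$
The policy that puts block $t$ on $g_t$ on day $t$, and never changes it, is feasible. Its cost and path length are both $d$.

Now take any feasible policy. Let $a_t$ be the mass that block $t$ has on day $t$ on polynomials with $g(0)+g(1)\ne g_t(0)+g_t(1)$, and let $a_{d+1}=0$. Consider the set $\{g:g(r_t)\ne g_t(r_t)\}$. Distinct polynomials of degree at most two agree at no more than two points. So block $t$ has expected mass at least $\mathbb Ea_t-2/p$ on this set on day $t$. On day $t+1$, feasibility makes its mass on the set exactly $a_{t+1}$.

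Block $t$ also moves a distance $1$ on day $t$. Summing over blocks,
$$\mathbb E\,C\ge d+\mathbb Ea_1-2d/p\ge d+\mathbb Ea_1-\tfrac14.\tag{11}$$

Choose $A$ uniformly. Each call reveals at most one value of $A$. Suppose that fewer than $2^d$ values are revealed before the first decision. By a dimension count, some nonzero multilinear polynomial vanishes at all the revealed points. It is nonzero at some $b\in\{0,1\}^d$. Its product with the multilinear indicator of $b$ has degree at most two in each variable, vanishes at the revealed points, and has nonzero sum over $\{0,1\}^d$.

Adding multiples of this product to $A$ changes none of the answers. Hence $g_1(0)+g_1(1)$ is uniform given the answers, and $\mathbb Ea_1=1-1/p\ge7/8$. By (11), some instance has $\mathbb E\,C\ge d+5/8$. Both guarantees would give at most $d+1/2$. ∎

## 6 Conclusion

In a convex multistage program with Lipschitz coupling, a long horizon is not by itself an obstacle to approximation. An error proportional to the movement of the optimal policy can be reached with polylogarithmically many levels of nested simulation, in any dimension. This gives a quasi-polynomial approximation scheme for convex costs with $\ell_1$ switching costs, and hence for PSPS scheduling with submodular costs under any weather model that can be simulated conditionally.

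Several questions remain. We do not know whether polynomially many calls suffice for fixed $\varepsilon$. The hard example is convex but not submodular, so the shutoff problem itself may allow a better dependence on $\varepsilon$. We have not treated meshed grids, or the third scenario of Lesage-Landry et al., which constrains the expected cost. A practical implementation would need far less nested simulation than our worst-case analysis prescribes.
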